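# WHEN DOES DP-MUON FORGET? NEWTON–SCHULZ BIAS AND THE PRIVACY OF THE FINAL MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaussian privacy noise biases the Newton–Schulz update of DP-Muon, and DP-MuonBC corrects this bias without changing the privacy accountant. We ask whether the bias itself protects the released model, and show that it does. In a large-sample limit at a fixed privacy budget, we find an explicit curvature threshold. Below it, a run that settles at the minimizer forgets any added record. Above it, on strongly convex quadratics, the final model alone can leak arbitrarily nearly as much as the entire gradient transcript. Orthogonalization turns an unstable minimizer into a manifold of period-two orbits, and the position on this manifold stores a running sum of the record's noisy contributions. This occurs for every momentum parameter and for generic least-squares designs. In wide blocks, the noise-induced bias raises the threshold and bias correction lowers it. Hence there is a class of strongly convex problems on which the final model of DP-Muon is asymptotically perfectly private, while that of DP-MuonBC exhausts the budget.

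## 1 INTRODUCTION

Standard accounting for DP-SGD protects every noisy gradient (Abadi et al., 2016), although usually only the final model is released. For smooth strongly convex losses, this is very conservative. Gradient steps contract, old contributions fade, and the privacy loss of the final iterate stays bounded as training continues (Feldman et al., 2018; Chourasia et al., 2021; Ye & Shokri, 2022). Convergent bounds also hold on bounded domains under weaker assumptions (Altschuler & Talwar, 2022; Chien & Li, 2024). Known examples in which the final iterate matches composition use linear losses, crafted gradients, or nonconvex landscapes (Cebere et al., 2024; Annamalai, 2024; Steinke et al., 2024).

Muon replaces the gradient step by an orthogonalized momentum step (Jordan et al., 2024). Its private version, DP-Muon, inherits the transcript guarantee by post-processing (Anonymous, 2026); see also Gaponov et al. (2026) and Shanmugam et al. (2026). Anonymous (2026) observes that privacy noise biases the Newton–Schulz output, and proposes DP-MuonBC to cancel this bias with Gaussian probes. The two algorithms receive identical privacy certificates.

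This paper asks whether removing the bias is also free when only the final model is released. The bias flattens the update map near zero, and this can keep the minimizer stable. Once the minimizer is unstable, the iterates can settle into an oscillation. Muon commutes with rotations, so every rotated oscillation is again a solution. Nothing pulls the orientation back, and it accumulates the influence of a record throughout training.

Several ingredients have precedents. Arora et al. (2022) analyze oscillations of normalized gradient descent, and Gonon et al. (2026) show that constant-step Muon can miss the minimizer of a quadratic. Xie (2026) computes the mean response of the polar map to a small signal in Gaussian noise. Projecting noisy dynamics onto an attracting manifold follows Katzenberger (1991) and Li et al. (2022). To our knowledge, the final-model privacy of DP-Muon has not been characterized.

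**Our contributions.** First, we identify a curvature threshold and prove that convergent runs forget below it. Second, we prove that composition is tight above it, including the constant, under Poisson sampling and arbitrary momentum. The base loss has condition number one, and the added record does not move the minimizer. Third, we extend this tightness to generic least-squares designs. Finally, we separate DP-Muon from DP-MuonBC by the largest gap their common certificate permits.

**Organization.** Section 2 defines the setting and the threshold. Section 3 treats forgetting, Section 4 treats leakage, and Section 5 compares the two algorithms. Proofs are in Appendices A–D.

## 2 FINAL-MODEL PRIVACY OF DP-MUON

**Algorithms.** We use the smooth Newton–Schulz map of Anonymous (2026). Fix $\kappa,q\ge1$ and $\gamma_{\rm ns}>0$, and let

$$p_\kappa(x)=\sum_{j=0}^{\kappa}c_j(1-x)^j,\qquad c_j=4^{-j}\binom{2j}{j}.$$

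Write the $q$-fold composition of $x\mapsto xp_\kappa(x^2)$ as $h(x)=x\psi(x^2)$. The matrix map is

$$Q(M)=\mathcal A(MM^\top)M,\qquad \mathcal A(\Gamma)=\alpha^{-1}\psi(\Gamma/\alpha^2),\qquad \alpha^2=\gamma_{\rm ns}^2+\operatorname{tr}\Gamma .$$

Lots $\mathcal B_t$ are Poisson samples with rate $\gamma\in(0,1]$. Set $B=\gamma N$ and $\nu=\sigma C/B$. From a public $W_0$ and $M_0=0$, iterate

$$
\begin{aligned}
M_t&=\beta M_{t-1}+\frac1B\sum_{z\in\mathcal B_t}\operatorname{clip}_C\nabla\ell(W_{t-1};z)+Z_t,\\
O_t&=(1+\lambda)Q(M_t)-\frac{\lambda}{2J}\sum_{j=1}^J\big[Q(M_t+\nu U_{t,j})+Q(M_t-\nu U_{t,j})\big],\\
W_t&=W_{t-1}-\eta O_t .
\end{aligned}
$$

Here $\beta\in[0,1)$, clipping is in Frobenius norm, and $Z_t/\nu$ and $U_{t,j}$ are independent standard Gaussian matrices. DP-Muon is the case $\lambda=0$, and DP-MuonBC is the case $\lambda>0$.

**Data and scaling.** The block has shape $m\times(n+k)$, with $1\le m\le n$ and $n\ge2$. All losses depend only on the first $n$ *active* columns. The other $k$ *idle* columns receive only noise, as in a wide layer whose inputs lie in a subspace. Minimizers and Hessians refer to the active columns.

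The dataset $\mathcal D_N$ contains $N/N_0$ copies of each of $N_0$ base records, with losses $\ell_i$ and average loss $f$. Its neighbor $\mathcal D_N'$ has one added record and uses the same $B$. We let

$$N,T\to\infty,\qquad T\log^4T=o(N),\qquad \gamma\sqrt T/\sigma\to\mu\in(0,\infty),\qquad k=\lfloor s^2/\nu^2\rfloor,\tag{1}$$

with all other parameters fixed. Thus $s\ge0$ is the limiting operator norm of $Z_t$. The case $s=0$ is an ordinary block of fixed shape, with no idle columns.

**Privacy benchmark.** The gradient transcripts are no easier to distinguish than $\mathcal N(0,1)^{\otimes T}$ and $[(1-\gamma)\mathcal N(0,1)+\gamma\mathcal N(1/\sigma,1)]^{\otimes T}$ (Dong et al., 2022). Under the first law, the log-likelihood ratio tends to $\mathcal N(-\mu^2/2,\mu^2)$. So $\mu$ is the limiting Gaussian-DP budget.

We say that the final model **forgets** if its laws under $\mathcal D_N$ and $\mathcal D_N'$ have total variation distance tending to zero. It **leaks at level $\mu'$** if some statistic of $W_T$ converges in law to $\mathcal N(0,1)$ under $\mathcal D_N$ and to $\mathcal N(\mu',1)$ under $\mathcal D'_N$. Post-processing rules out every level above $\mu$.

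**Effective map and threshold.** Let $v=s^2/(1-\beta^2)$ and $v_t=(1-\beta^{2t})v$. By Lemma A.2, the active part of $O_t$ is asymptotically

$$Q_t(M)=\big[(1+\lambda)\mathcal A(MM^\top+v_tI)-\lambda\mathcal A(MM^\top+(v_t+s^2)I)\big]M,$$

where $M$ is the active momentum. The shift $v_t$ is the noise-induced bias, and the terms in $\lambda$ are the correction. Let $Q_\infty$ denote this map with $v$ in place of $v_t$. The *limit recursion* is

$$M_t=\beta M_{t-1}+\frac1{N_0}\sum_i\operatorname{clip}_C\nabla\ell_i(W_{t-1}),\qquad W_t=W_{t-1}-\eta Q_t(M_t).\tag{2}$$

Define the scalar function $A$ by $\mathcal A(uI)=A(u)I$, and set

$$K(u)=(1+\lambda)A(v+u)-\lambda A(v+s^2+u),\qquad L_c=\frac{2(1+\beta)}{\eta K(0)}.\tag{3}$$

## 3 FORGETTING BELOW THE THRESHOLD

**Theorem 3.1** (Forgetting)**.** *Let the base losses be $C^2$, and let $W_\star$ minimize $f$, with $\|\nabla\ell_i(W_\star)\|_F<C$ for all $i$. Suppose that all eigenvalues of $\nabla^2f(W_\star)$ lie in $(0,L_c)$, and that (2) converges to $(W_\star,0)$. Then, for every added record with a differentiable loss:*

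1. *If $\lambda=0$ or $s=0$, the final model forgets.*
2. *For all $\lambda$ and $s$, it forgets after adding independent $\mathcal N(0,\tau^2\nu^2)$ noise to each entry, for any fixed $\tau>0$.*

*The convergence hypothesis holds whenever $W_0$ is close enough to $W_\star$. For $\beta=\lambda=0$, it holds whenever $f$ is strongly convex and $L$-smooth with $L<L_c$, and all base gradients have norm below $C$ on $\{f\le f(W_0)\}$.*

The added record need not have a convex loss. The proof is in Appendix B.

## 4 COMPOSITION IS TIGHT ABOVE THE THRESHOLD

In this section, the added record has loss

$$\ell_+(W)=\tfrac\Lambda2\langle F,W-W_\star\rangle^2,\qquad \|F\|_F=1,\tag{4}$$

where $\Lambda>0$ and $F$ do not depend on $N$. It is convex and is fitted exactly by the base minimizer.

**Theorem 4.1** (Tightness for the final model)**.** *There is $\bar L>L_c$ with the following property. For every $L\in(L_c,\bar L)$ there is $W_\star$ such that, with base loss $\frac L2\|W-W_\star\|_F^2$, the final model leaks at any prescribed level $\mu'\in(0,\mu)$ for a suitable record (4). If $\lambda=0$ or $s=0$, this holds for every*

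$$L_c<L<\frac{2C}{\eta\sqrt m}.$$

The test is a single linear functional of $W_T-W_0$, and it is unaffected by the output noise in Theorem 3.1. The threshold in that theorem is therefore sharp. On the same datasets, DP-SGD with stepsize $1/L$ forgets (Remark B.1). The leak also survives a final reduction of the stepsize that brings the model arbitrarily close to $W_\star$ (Remark C.3).

Theorem 4.1 limits horizon-independent accounting as well. Take $s=0$ and any multipliers $\sigma\to\infty$ with $\sigma=o(\sqrt N/\log^2N)$. The horizon $T=\lceil\mu^2\sigma^2/\gamma^2\rceil$ satisfies (1) for every $\mu$. Even this much noise gives no Gaussian-DP bound that is uniform in $T$ and in the added record.

Isotropy is not essential, because every multi-output least-squares objective is invariant under left rotations of $W-W_\star$.

**Theorem 4.2** (Generic least squares)**.** *Let $s=0$, $\gamma=1$, and $m\ge2$. Let $x_1,\dots,x_{N_0}\in\mathbb R^n$ have a second-moment matrix $\Sigma$ with distinct positive eigenvalues. Suppose the largest exceeds $L_c$ and $\eta\max_i\|x_i\|^2<2C$. Use stepsize $\eta(2+\beta)/(2+2\beta)$ in the first step and $\eta$ afterwards.*

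*Except for at most $m-1$ values of $\eta$, there is $W_\star$ such that, with base losses $\frac12\|Wx_i-W_\star x_i\|^2$, the final model leaks at any prescribed level $\mu'\in(0,\mu)$ for a suitable record (4).*

The first stepsize compensates for $M_0=0$, and equals $\eta$ when $\beta=0$. The proofs are in Appendices C and D.

## 5 DP-MUONBC: THE PRIVACY COST OF BIAS CORRECTION

The function $A$ is strictly decreasing. Hence the threshold of DP-Muon increases with $s$, and for $s>0$ the threshold $L_c=L_c(\lambda)$ strictly decreases with the correction strength. As $\gamma_{\rm ns}/s\to0$,

$$\frac{L_c(0)}{L_c(\lambda)}\longrightarrow1+\lambda\left(1-\frac1{\sqrt{2-\beta^2}}\right).$$

**Corollary 5.1** (Same certificate, opposite privacy)**.** *Let $\beta=0$, $s>0$, $\lambda>0$, and $L_c(\lambda)<L<L_c(0)$. Consider all $C^2$ base losses whose average $f$ is strongly convex and $L$-smooth, and whose gradients have norm below $C$ on $\{f\le f(W_0)\}$.*

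*DP-Muon forgets on every such problem, for every added record. On one such problem, DP-MuonBC with the same hyperparameters leaks at any prescribed level $\mu'\in(0,\mu)$ for a suitable added record.*

*Proof.* The first claim is Theorem 3.1. For the second, apply Theorem 4.1 with curvature slightly above $L_c(\lambda)$. When $\beta=0$, its construction has $W_0-W_\star=aP_0$, so Lemma A.3 gives the required gradient bound on the sublevel set. □

## 6 CONCLUSION AND FUTURE DIRECTIONS

Post-processing preserves the transcript guarantee of DP-Muon, but it need not preserve amplification by iteration. Strong convexity alone permits no improvement over composition for its final model. The Newton–Schulz bias can restore forgetting, and correcting that bias can destroy it again.

Our results are asymptotic, fix the number of rows, and concern the smooth Newton–Schulz map rather than Jordan's tuned polynomial. With momentum or correction, forgetting from a distant initialization remains conditional on convergence of (2). Large square blocks and horizons beyond $N$ are open.

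## REFERENCES

M. Abadi et al. Deep learning with differential privacy. *CCS*, 2016.

J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. *NeurIPS*, 2022.

M. S. M. S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. arXiv:2407.06496, 2024.

Anonymous. DP-Muon: Differentially private optimization via matrix-orthogonalized momentum. Submission to ICLR 2027, 2026.

S. Arora, Z. Li, and A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. *ICML*, 2022.

T. Cebere, A. Bellet, and N. Papernot. Tighter privacy auditing of DP-SGD in the hidden state threat model. arXiv:2405.14457, 2024.

E. Chien and P. Li. Convergent privacy loss of Noisy-SGD without convexity and smoothness. arXiv:2410.01068, 2024.

R. Chourasia, J. Ye, and R. Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. *NeurIPS*, 2021.

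J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *JRSS B*, 2022.

V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.

A. Gaponov, G. Malinovsky, E. Shulgin, and P. Richtárik. How does Muon work in private deep learning? arXiv:2610.24736, 2026.

A. Gonon, A.-A. Muşat, and N. Boumal. Insights on Muon from simple quadratics. arXiv:2602.11948, 2026.

K. Jordan et al. Muon: An optimizer for hidden layers in neural networks, 2024.

G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Annals of Probability*, 1991.

Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

S. Shanmugam, N. Barnes, and K. Taylor. Spectral gradient orthogonalization improves differentially private training at scale. arXiv:2608.17415, 2026.

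T. Steinke, M. Nasr, et al. The last iterate advantage. arXiv:2410.06186, 2024.

X. Xie. Muon under gradient noise and the limits of orthogonalization near optima. arXiv:2609.32861, 2026.

J. Ye and R. Shokri. Differentially private learning needs hidden state (or much faster convergence). *NeurIPS*, 2022.

## A THE EFFECTIVE NEWTON–SCHULZ MAP

In the appendices, matrices denote their active parts unless stated otherwise, and a superscript $\circ$ marks idle parts. Constants in $O(\cdot)$ do not depend on $N$ or $t$. Put $\delta_1=\nu\log T$ and $\delta_2=N^{-1/2}\log T$. By (1),

$$\nu\sim\frac{C\sqrt T}{\mu N},\qquad \delta_1=o(\delta_2),\qquad \sqrt T\delta_2\to0,\qquad \delta_1(1+T\delta_2)=o(\nu\sqrt T).\tag{5}$$

We use two elementary facts. For real $c$, both roots of $x^2\pm(1+\beta-c)x+\beta$ lie in the open unit disk exactly when $0<c<2(1+\beta)$. A matrix of spectral radius below one is a strict contraction in some Euclidean norm, which we call *adapted*.

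### A.1 Scalar properties

Let $A_1(u)=\alpha^{-3}\psi'(u/\alpha^2)$ with $\alpha^2=\gamma_{\rm ns}^2+mu$. Then $D\mathcal A(uI)[S]=A_1(u)S$ for symmetric traceless $S$. Define $K_1$ from $A_1$ as $K$ is defined from $A$.

**Lemma A.1.** *On $[0,1]$, $\psi$ is convex, $\psi'<0$, and $\psi(1)=1$. Also $0\le h\le1$ there, and $h'>0$ on $[0,1)$. Moreover, $A,K>0$, the functions $A',K',A_1,K_1$ are negative, and $\sqrt u\,K(u)\le1+\lambda$. If $\lambda s=0$, then $\sqrt u\,K(u)\le1$.*

*Proof.* Let $g(x)=xp_\kappa(x)^2$. The recurrence $(j+1)c_{j+1}=(j+\frac12)c_j$ gives

$$g'(x)=(2\kappa+1)c_\kappa(1-x)^\kappa p_\kappa(x),$$

as in Anonymous (2026, Appendix C.3). So $g$ and its iterates $g_j$ are increasing concave bijections of $[0,1]$. We have

$$h(x)^2=g_q(x^2),\qquad \psi=\prod_{j=0}^{q-1}p_\kappa\circ g_j.$$

Each factor is positive, decreasing and convex, and products preserve these properties. This proves the claims about $\psi$ and $h$.

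Since $u/\alpha^2$ is increasing and concave in $u$, the function $A=\alpha^{-1}\psi(u/\alpha^2)$ is positive and convex with $A'<0$. Likewise $A_1$ is negative and increasing. Therefore $K(u)\ge A(v+u)$, $K'(u)\le A'(v+u)$, and $K_1(u)\le A_1(v+u)$. The final bounds follow from $\sqrt uA(u)=h(\sqrt u/\alpha)\le1$. □

### A.2 Reduction to the active columns

Let $r_{t,i}$ be the number of sampled copies of base record $i$, divided by its mean.

**Lemma A.2.** *On an event $\Omega$ of probability tending to one, the following hold for all $t\le T$. First, $r_{t,i}=1+O(\delta_2)$ and $Z_t=O(\delta_1)$. Second, as a function of the active momentum $M$ on any bounded set,*

$$O_t(M)=Q_t(M)+S_t(M)M+O(\delta_1^2),\tag{6}$$

*where $S_t(M)$ is symmetric, is $O(\delta_1)$, and can be taken to be zero if $s=0$. Third, on bounded sets $O_t-Q_t=O(\delta_1)$ in $C^1$, and $O_t^\circ(M)$ has derivative $O(\|M\|_F+\delta_1)$ in Frobenius norm.*

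*Proof.* Hoeffding's inequality and Gaussian tails give the first claim and $\nu U_{t,j}=O(\delta_1)$.

The idle momentum does not depend on the data. Its entries are independent centered Gaussians of variance $\nu^2(1-\beta^{2t})/(1-\beta^2)$. Since $\nu^2(\sqrt k\log T+\log^2T)=O(\delta_1)$, Bernstein's inequality gives

$$M_t^\circ M_t^{\circ\top}=v_tI+O(\delta_1),\qquad \nu^2U_{t,j}^\circ U_{t,j}^{\circ\top}=s^2I+O(\delta_1),\qquad \nu M_t^\circ U_{t,j}^{\circ\top}=O(\delta_1).$$

Each estimate fails with probability $O(e^{-c\log^2T})$, so a union bound applies.

The full momentum has Gram matrix $MM^\top+v_tI+O(\delta_1)$. The two inputs of a probe pair have Gram matrices $\Gamma_\pm=MM^\top+(v_t+s^2)I+O(\delta_1)$. Their average active output is

$$\tfrac12[\mathcal A(\Gamma_+)+\mathcal A(\Gamma_-)]M+\tfrac12[\mathcal A(\Gamma_+)-\mathcal A(\Gamma_-)]\nu U_{t,j}.$$

Because $\mathcal A$ is smooth and symmetric-valued, (6) follows. When $s=0$, the first-order terms of each pair cancel.

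The active output is a smooth function of $M$ and finitely many $O(\delta_1)$ perturbations, which gives the $C^1$ bound. The idle output is a combination of matrices of bounded Frobenius norm, multiplied by $\mathcal A$ of these Gram matrices. The Gram matrices have derivative $O(\|M\|_F+\delta_1)$ in $M$. □

Clipping keeps the active momenta bounded on $\Omega$, so the lemma applies along every run.

### A.3 The period-two orbits

For $L>L_c$, Lemma A.1 gives unique $a,b>0$ with

$$\eta LK(b^2)=2(1+\beta),\qquad La=(1+\beta)b.\tag{7}$$

Let $\mathrm{St}=\{P\in\mathbb R^{m\times n}:PP^\top=I\}$. Its tangent space at $P$ is $\{E:EP^\top+PE^\top=0\}$, with orthogonal projection $\operatorname{pr}_P$. The normal space is $\{SP:S=S^\top\}$.

**Lemma A.3.** *The derivative $DQ_\infty(bP)$ acts as multiplication by*

- *$d_0=K(b^2)$ on the tangent space;*
- *$d_1=d_0+2b^2K'(b^2)$ on $\mathbb RP$;*
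- *$d_2=d_0+2b^2K_1(b^2)$ on $\{SP:S=S^\top,\ \operatorname{tr}S=0\}$.*

*There is $\bar L>L_c$ such that, in both ranges of $L$ in Theorem 4.1, we have $0<d_1,d_2<d_0$ and $La\sqrt m<C$.*

*Proof.* A tangent perturbation leaves $MM^\top$ unchanged to first order, while $SP$ changes it by $2bS$. This gives the three formulas, and Lemma A.1 gives $d_1,d_2<d_0$. As $L\downarrow L_c$, we have $a,b\to0$ and $d_1,d_2\to K(0)$, so $\bar L$ exists.

Now let $\lambda s=0$, and put $u=v+b^2$ and $\alpha^2=\gamma_{\rm ns}^2+mu$. Then

$$d_1\ge A(u)+2uA'(u)=\frac{\gamma_{\rm ns}^2}{\alpha^3}h'(\sqrt u/\alpha)>0,\qquad d_2\ge A(u)+2uA_1(u)=\frac{h'(\sqrt u/\alpha)}{\alpha}>0.$$

Finally, $a=\eta bK(b^2)/2\le\eta/2$. □

## B PROOF OF THEOREM 3.1

Couple the two runs using the same noise, probes and base lots. Primes denote the run on $\mathcal D_N'$.

**Step 1: stability.** At $(W_\star,0)$, consider the Jacobian of (2) with $Q_\infty$ in place of $Q_t$. For each Hessian eigenvalue $l$, it has a block with characteristic polynomial $x^2-(1+\beta-\eta K(0)l)x+\beta$. Since $0<l<L_c$, it contracts in an adapted norm.

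By Lemma A.2, there are a ball around $(W_\star,0)$, a rate $\theta<1$, and a fixed $t_0$ with the following property. On $\Omega$, for $t>t_0$ and large $N$, the step on $\mathcal D_N$ is a $\theta$-contraction on this ball and moves its center by $O(\delta_2)$. The added record changes each step by $O(1/N)$.

Enlarge $t_0$ so that (2) is in the interior of the ball at time $t_0$. Up to that time, local Lipschitz continuity keeps both runs within $O(\delta_2)$ of (2) and within $O(1/N)$ of each other. Contraction then gives, for all $t\le T$,

$$\|W_t-W_t'\|_F+\|M_t-M_t'\|_F=O(1/N),\qquad \|M_t\|_F=O(\theta^t+\delta_2).$$

Summing the idle updates and using Lemma A.2 and (5), we get, uniformly in $t\le T$,

$$\|W_t^\circ-W_t'^\circ\|_F=O\big((1+T\delta_2)/N\big)=o(\nu).$$

Thus the full models differ by $o(\nu)$ on $\Omega$. Gaussians with covariance $\tau^2\nu^2I$ and means at distance $o(\nu)$ have total variation distance $o(1)$. This proves part 2.

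**Step 2: no output noise.** Condition on everything except the full noise matrix of step $T$. We may assume the estimates of Lemma A.2 and Step 1 that do not involve this matrix. It suffices to show that the conditional distance tends to zero along any sequence of such conditionings, and we may pass to subsequences.

We use the following consequence of change of variables and Scheffé's lemma. Suppose that, in a fixed dimension, $\zeta_N$ converges in total variation to a nondegenerate Gaussian $\zeta$, and $\Phi_N$ converges locally in $C^1$ to an invertible linear map $H$. Then $\Phi_N(\zeta_N)\to H\zeta$ in total variation.

If $s=0$, center both final models at the value of $W_T$ for $Z_T=0$, and divide by $\nu$. As functions of $Z_T/\nu$, both converge locally in $C^1$ to $-\eta K(0)\,\mathrm{Id}$. Their laws therefore have the same limit.

Now let $\lambda=0$ and $s>0$. Rotate the idle columns so that $M^\circ_{T-1}$ and $W^\circ_{T-1}-W'^\circ_{T-1}$ are supported on the first $2m$ of them. Split the full momentum at step $T$ as $[X,Z]$, where $X$ has $n+2m$ columns and $Z$ is fresh noise. Put $R=ZZ^\top$ and $\Gamma=XX^\top+R$.

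Subtract the full matrix $W_{T-1}$ from both final models. Both laws are then invariant under orthogonal transformations of the last $k-2m$ columns. So we may replace those columns by their Gram matrix without changing the distance. It remains to compare

$$\Phi(X,R)=\big(\mathcal A(\Gamma)X,\ \mathcal A(\Gamma)R\mathcal A(\Gamma)\big)$$

with the same quantity after deterministic $o(\nu)$ shifts of its input and output.

Let $\bar X$ be the conditional mean of $X$. Then $\bar X\bar X^\top+s^2I\to vI$, and we may assume that $\bar X$ converges. By the local central limit theorem for Wishart matrices of fixed size, $(X-\bar X,R-s^2I)/\nu$ converges in total variation to a nondegenerate Gaussian.

Finally, $\Phi$ has a smooth local inverse at the limit of $(\bar X,s^2I)$. Indeed, its output $(X_1,R_1)$ satisfies

$$X_1X_1^\top+R_1=g_q\big(\Gamma/(\gamma_{\rm ns}^2+\operatorname{tr}\Gamma)\big).$$

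This determines $\Gamma$ smoothly near $vI$, since $\gamma_{\rm ns}>0$ and $g_q'>0$ on $[0,1)$. Inverting $\mathcal A(\Gamma)$ recovers $(X,R)$. Hence $D\Phi$ is invertible there, and both rescaled laws again have the same limit. This proves part 1.

**Step 3: convergence of (2).** Every step of (2) is continuous and fixes $(W_\star,0)$, and all late steps contract near this point. This gives convergence from nearby $W_0$.

For $\beta=\lambda=0$, write $G=\nabla f(W)$ and $H=\mathcal A(GG^\top+s^2I)$. An eigenvalue of $H$ has the form $h(r/\alpha)/r$, with $r\ge s$ and $\alpha^2\ge\gamma_{\rm ns}^2+ms^2$, interpreted by continuity at $r=0$. It decreases in both $r$ and $\alpha$, so $0\prec H\preceq K(0)I$. Therefore

$$f(W-\eta HG)\le f(W)-\eta(1-L/L_c)\langle G,HG\rangle.$$

The iterates stay in the compact sublevel set, where clipping is inactive and $H$ is uniformly positive definite. Hence $G\to0$ and $W_t\to W_\star$. □

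**Remark B.1** (DP-SGD)**.** On the base datasets of Section 4, each clipped gradient is the gradient of a Huber function. Their average is convex and $L$-smooth, where $L$ is the largest Hessian eigenvalue, and its unique minimizer is $W_\star$. Gradient descent with stepsize $1/L$ therefore converges, and Step 1 applies with $O_t=M_t$ and $\beta=0$. The last step itself adds Gaussian noise of scale $\nu/L$, so DP-SGD forgets.

## C PROOF OF THEOREM 4.1

Remove the oscillation by setting

$$Y_t=(-1)^t(W_t-W_\star),\qquad V_t=(-1)^{t-1}M_t,\qquad \xi_t=(Y_t,V_t).$$

Since $Q_t$ is odd, (2) becomes

$$V_t=\operatorname{clip}_C(LY_{t-1})-\beta V_{t-1},\qquad Y_t=\eta Q_t(V_t)-Y_{t-1}.\tag{8}$$

By (7) and Lemma A.3, the limiting step fixes every point of $\mathcal M=\{(aP,bP):P\in\mathrm{St}\}$. Fix $P_0\in\mathrm{St}$ and let $\xi_\star=(aP_0,bP_0)$.

### C.1 Reaching the orbit from zero momentum

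**Lemma C.1.** *There is $y_0\in\mathbb R$ such that (8), started at $(y_0P_0,0)$, converges to $\xi_\star$. If $\beta=0$, one can take $y_0=a$.*

*Proof.* If $\beta=0$, then $Q_t=Q_\infty$ and $\xi_1=\xi_\star$. Assume $\beta>0$. On states $(yP_0,zP_0)$, step $t$ is the planar map

$$\Theta_t(y,z)=\big(\eta\phi_t(z')-y,\ z'\big),\qquad z'=\chi(y)-\beta z.$$

Here $\chi(y)$ is $Ly$ truncated at $\pm C/\sqrt m$, and $Q_t(zP_0)=\phi_t(z)P_0$. Each $\Theta_t$ is a homeomorphism that multiplies area by $\beta$. The same is true of their locally uniform limit $\Theta$.

The Jacobian of $\Theta$ at $(a,b)$ has characteristic polynomial $x^2+(1+\beta-\eta Ld_1)x+\beta$. By Lemma A.3, $\Theta$ contracts a small closed ellipse $\mathcal E$ centered there. The basin $\bigcup_j\Theta^{-j}(\mathcal E)$ is an increasing union of path-connected sets, so it is path-connected.

The set $\Theta^{-j}(\mathcal E)$ has area $\beta^{-j}|\mathcal E|$. Since $\phi_\infty$ is bounded, it lies in a strip $|y|=O(j)$. Hence $|z|$ is unbounded on the basin. Put $\bar z=C/(1-\beta)$, and take a basin point with $\beta|z|-C>\bar z$. This point and its image have second coordinates of opposite signs, both larger than $\bar z$ in magnitude. Join them by a path in the basin.

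By compactness, some iterate of $\Theta$ sends the whole path into the interior of $\mathcal E$. Since $\Theta_t\to\Theta$, there is $t_1$ such that every point of the path, started at time $t_1$ under the maps $\Theta_t$, enters $\mathcal E$ and converges to $(a,b)$.

Pull the path back from time $t_1$ to time zero. A backward step has $z=(\chi(y)-z')/\beta$. If $|z'|>\bar z$, then $|z|>\bar z$ and the sign flips. The endpoints of the pulled-back path therefore still have second coordinates of opposite signs, so the path contains a point $(y_0,0)$. □

We set $W_\star=W_0-y_0P_0$.

### C.2 An almost conserved orientation

Near $\xi_\star$, clipping of the base records is inactive. For $\omega=(r-1,v'-v)$, define

$$\Psi_\omega(Y,V)=\big(\eta Q_{[v']}(V^+)-Y,\ V^+\big),\qquad V^+=rLY-\beta V,$$

where $Q_{[v']}$ is $Q_t$ with $v'$ in place of $v_t$. Define the *orientation*

$$\Pi(Y,V)=\operatorname{Polar}(LY-2\beta V).$$

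At $(aP,bP)$, the argument of the polar factor is $(1-\beta)bP$. So $\Pi$ is smooth nearby, and at that point

$$D\Pi[\dot Y,\dot V]=\frac{\operatorname{pr}_P(L\dot Y-2\beta\dot V)}{(1-\beta)b}.\tag{9}$$

Let $\mathcal C=\{(yP,zP):y,z\in\mathbb R,\ P\in\mathrm{St}\}$, which is a manifold near $\xi_\star$ containing $\mathcal M$. Since $\Pi$ restricts to a diffeomorphism of $\mathcal M$ onto $\mathrm{St}$, it extends to smooth local coordinates $(\Pi,\rho,w)$ with

$$\mathcal C=\{w=0\},\qquad \mathcal M=\{\rho=0,\ w=0\}.$$

**Lemma C.2.** *There are norms and $\theta\in(\beta^2,1)$ such that, near $\xi_\star$ and for small $\omega$, one step of $\Psi_\omega$ satisfies*

$$|w^+|\le\theta|w|,\qquad |\rho^+|\le\theta|\rho|+O(|w|+|\omega|),\qquad \Pi^+-\Pi=O\big(|w|(|\rho|+|w|+|\omega|)\big).$$

*Proof.* On $\mathcal M$, Lemma A.3 splits $D\Psi_0$ into blocks with characteristic polynomials $x^2+(1+\beta-\eta Ld_i)x+\beta$. For $d_0$ the roots are $1$ and $\beta$. For $d_1$ and $d_2$ they lie in the open unit disk. So the eigenvalue $1$ has multiplicity $\dim\mathcal M$, and the map induced on the coordinates $(\rho,w)$ has spectral radius below one.

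Every $\Psi_\omega$ preserves $\mathcal C$ and preserves $\Pi$ on $\mathcal C$. Hence the induced map is block triangular, and $w^+=0$ whenever $w=0$. Adapted norms for its two diagonal blocks give the first two estimates.

At $(aP,bP)$, equation (7) gives

$$\operatorname{pr}_P(L\dot Y^+-2\beta\dot V^+)=\operatorname{pr}_P(2\dot V^+-L\dot Y)=\operatorname{pr}_P(L\dot Y-2\beta\dot V).$$

By (9), $D\Pi\,D\Psi_0=D\Pi$ on $\mathcal M$. Thus $\Pi^+-\Pi$ vanishes when $w=0$, and its $w$-derivative vanishes when $(\rho,w,\omega)=0$. Taylor's theorem gives the third estimate. □

The factor $|w|$ in the third estimate matters. Lot-size fluctuations are much larger than the privacy noise, but they enter through $\omega$ and cannot change the orientation by themselves.

### C.3 The orientation accumulates the added record

Since $n\ge2$, there is a unit tangent matrix $E$ at $P_0$. In (4), choose

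$$F=\frac{\mu'}{\mu}E+\sqrt{1-(\mu'/\mu)^2}\,\frac{P_0}{\sqrt m},\qquad \Lambda=\frac{2C}{\langle F,aP_0\rangle}.$$

Near $\xi_\star$, the added record is clipped. Together with the privacy noise, it contributes to $V_t$ the term

$$u_t=(-1)^{t-1}Z_t+I_t\frac CBF.$$

Here $I_t=0$ under $\mathcal D_N$, and the $I_t$ are independent Bernoulli$(\gamma)$ variables under $\mathcal D_N'$. On $\Omega$ we have $u_t=O(\delta_1)$. With the single base record, also put $\omega_t=(r_{t,1}-1,v_t-v)=O(\delta_2+\beta^{2t})$.

**Entry.** Fix a small coordinate box around $\xi_\star$. By Lemma C.1, choose a fixed $t_0$ at which $\beta^{2t_0}$ and the distance of (8) from $\xi_\star$ are small relative to this box.

Consider (8) with its clipped gradient multiplied by the actual $r_{t,1}$. This run consists of multiples of $P_0$ and stays within $O(\delta_2)$ of (8) up to time $t_0$. By Lemma A.2 and Lipschitz continuity, the true run stays within $O(\delta_1)$ of it on $\Omega$. Therefore

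$$w_{t_0}=O(\delta_1),\qquad \Pi_{t_0}=P_0+O(\delta_1).$$

**One step.** Work on $\Omega$, up to and including the first exit from the box. Each true step differs from $\Psi_{\omega_t}$ by $O(\delta_1)$. Lemma C.2 gives

$$w_t=O(\delta_1),\qquad \rho_t=O(\theta^t+\delta_2).\tag{10}$$

By the choice of $t_0$, neither coordinate causes an exit when $N$ is large. With $P=\Pi_{t-1}$, equation (6) gives

$$\xi_t=\Psi_{\omega_t}(\xi_{t-1})+\big(\eta DQ_\infty(bP)u_t+\eta bS_tP,\ u_t\big)+O\big(\delta_1(\theta^t+\delta_2)\big).$$

The matrix $S_tP$ is normal to $\mathrm{St}$, and $\eta Ld_0-2\beta=2$. Applying (9) and Lemma C.2 yields

$$\Pi_t-\Pi_{t-1}=c_\star\operatorname{pr}_{\Pi_{t-1}}u_t+O\big(\delta_1(\theta^t+\delta_2)\big),\qquad c_\star=\frac2{(1-\beta)b}.\tag{11}$$

**Summation.** By (5), the remainders in (11) sum to $o(\nu\sqrt T)$. The Gaussian terms, stopped at the exit time and considered without conditioning on $\Omega$, form a martingale with second moment $O(\nu^2T)=o(1)$. The added record contributes $O(T/N)=o(1)$. Doob's inequality shows that, with probability tending to one, there is no exit, and that $\max_{t_0\le t\le T}\|\Pi_t-P_0\|_F\to0$ in probability.

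Replacing $\operatorname{pr}_{\Pi_{t-1}}$ by $\operatorname{pr}_{P_0}$ changes the stopped martingale by one with second moment $o(\nu^2T)$, by bounded convergence. It changes the record's contribution by $o_{\mathbb P}(T/N)$. Since $\langle E,P_0\rangle=0$,

$$\frac{\langle E,\Pi_T\rangle}{c_\star\nu\sqrt T}=\sum_{t=1}^T\frac{(-1)^{t-1}\langle E,Z_t\rangle}{\nu\sqrt T}+\frac{\mu'}{\mu}\,\frac{\sum_{t=1}^TI_t}{\sigma\sqrt T}+o_{\mathbb P}(1).\tag{12}$$

The first term is standard Gaussian. The second is zero under $\mathcal D_N$ and tends to $\mu'$ under $\mathcal D_N'$.

**Readout.** By (10), $Y_T=(a+o(1))\Pi_T+O(\delta_1)$ with probability tending to one, where the $o(1)$ term is a scalar. Also $\langle E,W_0-W_\star\rangle=0$. Hence

$$\frac{(-1)^T\langle E,W_T-W_0\rangle}{a\,c_\star\nu\sqrt T}$$

has the same two limits as (12). □

**Remark C.3** (Final stepsize reduction)**.** Append any fixed number of steps with arbitrary fixed stepsizes. Suppose they take the limit recursion from $\xi_\star$ to position $y_\star P_0$. The entry argument, with $\Pi_T$ in place of $P_0$, shows that the true position is $(y_\star+o(1))\Pi_T+O(\delta_1)$. So the leak persists unless $y_\star=0$. One step of size $\eta'$ gives $y_\star=a(2\eta'/\eta-1)$, which can be arbitrarily small and nonzero.

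## D PROOF OF THEOREM 4.2

Here $Q_t=Q$. By a right rotation, assume $\Sigma=\operatorname{diag}(L_1,\dots,L_n)$ with $L_1>\dots>L_n$. Put $c=2(1+\beta)/\eta$. In alternating variables, the unclipped limit step is

$$\Psi(Y,V)=(\eta Q(V^+)-Y,\ V^+),\qquad V^+=Y\Sigma-\beta V.$$

Its fixed points are given by $Q(V)\Sigma=cV$ and $Y=\eta Q(V)/2$.

**Existence.** For $i\le m$ and $\alpha>0$, let $e_i(\alpha)=\psi^{-1}(c\alpha/L_i)$, with the argument truncated to $[1,\psi(0)]$. The function

$$\alpha\mapsto\gamma_{\rm ns}^2/\alpha^2+\sum_{i\le m}e_i(\alpha)$$

decreases continuously from infinity to zero. Choose $\alpha$ where it equals one. Then all $e_i<1$. Also $e_1>0$, since otherwise $\alpha=\gamma_{\rm ns}$ and $L_1\le L_c$.

Set $b_i=\alpha\sqrt{e_i}$ and $k_i=\psi(e_i)/\alpha$. Then $L_ik_i=c$ if $b_i>0$, and $L_ik_i\le c$ otherwise. So the rectangular diagonal matrix $V_\star=\operatorname{diag}(b_i)$ and $Y_\star=\eta Q(V_\star)/2$ form a fixed point $\xi_\star$. Since $\|Y_\star\|_{\rm op}\le\eta/2$, base clipping is inactive nearby.

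Suppose that $b_i=0$ and $L_ik_i=c$ for some $i\ge2$. Then $c\alpha=L_i\psi(0)$, which determines every $e_j$, then $\alpha$, and then $\eta$. We exclude these at most $m-1$ stepsizes.

**Stability.** Left rotations of $\xi_\star$ form a manifold $\mathcal M$ of fixed points. Its dimension is the number of pairs $i<j\le m$ with $b_i>0$, which is at least one. The operator $X\mapsto DQ(V_\star)[X]\Sigma$ has the following invariant blocks.

1. On an entry $(i,j)$ with $j>m$, it multiplies by $k_iL_j\in(0,c)$.

2. On diagonal entries, it is $H(I-\mathbf b\mathbf b^\top/\alpha^2)$, where $\mathbf b=(b_i)$ and $H=\operatorname{diag}(L_ih'(b_i/\alpha)/\alpha)$. We have $0\prec H\prec cI$, by $\psi'<0$ when $b_i>0$ and by the exclusion above when $b_i=0$. The second factor has spectrum in $(0,1]$, so the product has spectrum in $(0,c)$.

3. On entries $(i,j),(j,i)$ with $b_i=b_j=0$, its eigenvalues are $k_iL_i$ and $k_jL_j$, both in $(0,c)$.

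4. On entries $(i,j),(j,i)$ with $i<j\le m$ and $b_i>0$, we have $b_i>b_j$ and $k_i<k_j$. The symmetric and skew directions are eigenvectors of $DQ(V_\star)$, with positive eigenvalues $(k_ib_i\mp k_jb_j)/(b_i\mp b_j)$. Differentiating $Q(V)\Sigma=cV$ along a rotation shows that one eigenvalue of the block is $c$. The determinant gives the other:

$$0<\frac{L_iL_j}{c}\,\frac{k_i^2b_i^2-k_j^2b_j^2}{b_i^2-b_j^2}\le\frac{L_iL_jk_i^2}{c}=c\,\frac{L_j}{L_i}<c.$$

Each eigenvalue $l$ of this operator contributes the roots of $x^2+(1+\beta-\eta l)x+\beta$ to $D\Psi(\xi_\star)$. Thus the eigenvalue $1$ has multiplicity $\dim\mathcal M$, and all other eigenvalues lie in the open unit disk. By symmetry, this holds throughout $\mathcal M$.

The stable spectral subspaces form a smooth complement to the tangent spaces of $\mathcal M$. Let $\Pi$ be the local projection onto $\mathcal M$ along them. Then $D\Pi\,D\Psi=D\Pi$ on $\mathcal M$. The proof of Lemma C.2 now applies with $\mathcal C=\mathcal M$ and without $\rho$ or $\omega$.

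**Leakage.** Choose $W_\star=W_0-Y_\star/(1+\beta)$. The prescribed first step gives $\xi_1=\xi_\star+O(\delta_1)$ on $\Omega$.

Let $\pi$ be a local coordinate of $\mathcal M$, vanishing at $\xi_\star$, composed with $\Pi$. Put $\vartheta=D\pi(\xi_\star)\ne0$. The functional

$$u\mapsto\vartheta\big(\eta DQ(V_\star)u,\ u\big)$$

is nonzero. Otherwise $\vartheta D\Psi=\vartheta$ would give $\vartheta(\dot Y,\dot V)=\vartheta(-\dot Y,0)$ for all $\dot Y,\dot V$, forcing $\vartheta=0$. Write this functional as $c_\star\langle E,u\rangle$, with $c_\star>0$ and $\|E\|_F=1$.

Unit matrices $F$ with $\langle F,E\rangle=\mu'/\mu$ span $\mathbb R^{m\times n}$, so one of them has $\langle F,Y_\star\rangle\ne0$. Negating $F$, $E$ and $\pi$ together if necessary, assume $\langle F,Y_\star\rangle>0$. Set $\Lambda=2C/\langle F,Y_\star\rangle$.

With $u_t$ as in Appendix C.3, until exit from a small neighborhood we have $w_t=O(\delta_1)$ on $\Omega$, and

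$$\Pi_t-\Pi_{t-1}=\mathcal R(\Pi_{t-1})u_t+O(\delta_1^2),\qquad \mathcal R(Y,V)u=D\Pi(Y,V)\big[\eta DQ(V)u,\ u\big].$$

The map $\mathcal R$ is smooth on $\mathcal M$. The summation argument of Appendix C.3 therefore shows that $\pi(\xi_T)/(c_\star\nu\sqrt T)$ equals the right-hand side of (12).

Finally, $V=Y\Sigma/(1+\beta)$ on $\mathcal M$. So, with probability tending to one,

$$\pi\big(Y_T,\ Y_T\Sigma/(1+\beta)\big)=\pi(\xi_T)+O(\delta_1).$$

The left-hand side depends only on $W_T$. Dividing it by $c_\star\nu\sqrt T$, and extending it by zero outside the chart, gives the required statistic. □
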